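\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{qst}[thm]{Question}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}

\title{Declare, Then Vote:\\ Near-Optimal Open Elections with a Confirmation Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group elects representatives from among its own members. Every agent confirms some of the others. He wants first to be elected, then to see agents he confirms elected, and, other things being equal, to vote honestly. The confirmations are known to all the agents but not to the designer. In this model, open sequential approval voting may elect an agent whose popularity (number of confirmations) is below the maximum by an unbounded amount. We show that almost all of this loss can be avoided by deterministic procedures in which public declarations precede the vote. Our guarantees hold on every network and in every pure subgame perfect equilibrium. For one seat, let the agents announce in turn whether they run, let only the others cast approval ballots, and break ties in favour of the earlier candidate. Then the winner is within \emph{one} confirmation of the most popular agent. For $k$ seats we give a longer procedure, with polynomially many roll calls, in which no loser is more popular than a winner by more than $16k+10$. A variant obtains a $1-\epsilon$ fraction of the optimal total popularity whenever the $k$ most popular agents have average popularity at least $116/\epsilon^2$, regardless of the numbers of agents and seats.
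\end{abstract}

\section{Introduction}

A faculty has to choose its dean from among its members. Everyone would like the position, and everyone has some colleagues whom he would be glad to see in it if he cannot have it himself. We say that he \emph{confirms} these colleagues, and we measure the \emph{popularity} of a member by the number of those who confirm him. The members know each other's opinions. The author of the election rules does not, and would like a very popular member to win.

Babichenko, Dean and Tennenholtz~\cite{BDT} analysed this situation when the members cast their ballots openly, one after another. Under approval voting, a member who hopes to win can take just one vote away from each of his rivals. Yet earlier voters foresee this, and their reactions can magnify a single vote into a constant fraction of the leader's support. The equilibrium winner may then have only about two thirds of the maximal popularity. It is natural to wonder whether a loss of this size is the price of any deterministic open election among interested voters.

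It is not. It suffices to add a familiar step: the members first declare, in turn, whether they \emph{run} or \emph{pass}, and those who run do not vote. Ties go to the candidate who declared first. The following example shows what a member can still gain.

\begin{exm}\label{exm:first}
There are four members, who declare in the order of their numbers. Members $1$ and $4$ confirm member $2$, member $3$ confirms member $1$, and there are no other confirmations. Member $2$ is the most popular. However, by running, member $1$ removes his own vote from the count. He and member $2$ are left with one supporter each, and he wins the tie. Now add a fifth member who confirms member $2$. The same move no longer closes the distance, and member $2$ runs and wins.
\end{exm}

In larger networks the declarations are themselves strategic. A popular member may stay out because a later rival would beat him, and a member with no chance may run in order to change the decisions of those who follow. We prove that these effects never add up: the loss of one confirmation in Example~\ref{exm:first} is the worst possible. We then turn to the election of a committee, which needs a different construction.

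\subsection{Related work}

The closest work is~\cite{BDT}, whose model we adopt. It shows that for sequential plurality and approval voting the additive gap between the maximal popularity and that of the winner is unbounded, even in the best equilibrium and even when each agent confirms at most two others. It also places the asymptotic worst-case ratio of approval voting between $3/2$ and $2$. We use the observation, made there, that an agent who does not confirm the winner has no reason to misreport.

A large literature asks instead for \emph{impartial} mechanisms, in which no agent can affect his own selection~\cite{AFPT,HM}. Alon et al.~\cite{AFPT} proved that no deterministic impartial mechanism which selects exactly $k$ of $n$ agents, $1\le k<n$, approximates the optimal total popularity within a finite factor. For one seat, Cembrano et al.~\cite{CFHK} proved that such a mechanism must sometimes select an agent with no confirmations while another agent has $n-1$. Randomized mechanisms do better~\cite{AFPT,FK,BNV}. Separating voters from candidates, or discarding the ballots of strong contenders, is a standard device in this literature~\cite{AFPT,HM,CFHK}, and a tie rule which offsets one disregarded vote appears in the permutation mechanism of Fischer and Klimm~\cite{FK}. In our one-seat procedure the agents make the separation themselves. Bloch, Dutta and Dziubi\'nski~\cite{BDD} study dominant-strategy peer selection when agents also care about friends and enemies.

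Our question belongs to the theory of subgame perfect implementation~\cite{MR}. Dutta and Sen~\cite{DS} showed that a slight preference for honesty makes Nash implementation very permissive. Their general construction has agents announce the entire preference profile, and uses an integer game. Our games are finite, and an agent's honesty concerns only his own confirmations. Amor\'os~\cite{Am} gave a sequential mechanism for a jury made up of the contestants, each of whom favours a commonly known deserving winner if he cannot win himself. Here the agents disagree, and none of them cares about popularity as such.

Strategic entry was studied by Dutta, Jackson and Le Breton~\cite{DJL}, and together with strategic voting by Brill and Conitzer~\cite{BC}. We also use two classical ideas: approval voting is strategyproof for voters with two-level preferences~\cite{BF}, and a succession of binary votes can be solved backwards~\cite{Fa}.

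\subsection{Our contribution}

We give deterministic open procedures whose equilibrium loss in popularity is bounded independently of the network and of the number of agents. To our knowledge these are the first such guarantees in the confirmation model, for one seat or for several. The procedures use no money and no lotteries, and they fill every seat after every possible play. They are not impartial: like the results of~\cite{BDT}, ours concern the equilibrium behaviour of truth-biased agents who know the network.

\subsection{The model}\label{sec:model}

Let $A=\{1,\dots,n\}$ be the agents and let $1\le k<n$ be the number of seats. The \emph{confirmation network} is a directed graph $G=(A,E)$ without loops, where $(x,y)\in E$ means that $x$ confirms $y$. It is common knowledge among the agents.

An \emph{open procedure} is a finite game tree with perfect information and no chance moves, which does not depend on $G$. Its players are the agents, and each leaf is labelled by a committee $K\subseteq A$ of exactly $k$ agents. Agent $x$ values $K$ at $\sum_{y\in K}\mathcal U_x(y)$, where
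\[
\mathcal U_x(y)=\begin{cases}
k,&y=x,\\
1/2,&(x,y)\in E,\\
0,&\text{otherwise.}
\end{cases}
\]

Some moves are \emph{reports} about the mover's own confirmations: an approval ballot, or a yes/no answer about one agent. Agents are \emph{truth-biased}. In each report, an agent pays $\alpha>0$ for every confirmed agent whom he fails to support, and $\beta>0$ for every unconfirmed agent whom he supports. A ballot concerns all the other agents, and an abstention is an empty ballot. Moves which are not reports cost nothing.

The constants $\alpha,\beta$ are so small that an agent's total cost in any play is less than $1/2$. Thus costs only break ties, and every play in which an agent is elected is better for him than every play in which he is not. With one seat and one ballot per agent, the utility in~\cite{BDT} is a special case of ours, up to an additive constant.

Throughout, SPE means a subgame perfect equilibrium in pure strategies. One always exists, by backward induction. We assume nothing about how the remaining indifferences are resolved.

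\subsection{Definitions and notations}

The popularity $d(a)$ of agent $a$ is his in-degree in $G$, and $\Delta=\max_a d(a)$. Given an SPE, the \emph{path} of a subgame is the play which the SPE prescribes in it. The \emph{winners} are the agents elected on the path of the whole game, and the others are \emph{losers}. We write $\mu$ for the highest popularity of a loser.

\subsection{Main results and paper organization}

In Section~\ref{sec:one} we prove that with declared candidacy the winner of every SPE has popularity at least $\Delta-1$ (Theorem~\ref{thm:one}). In Section~\ref{sec:many} we construct a procedure for $k$ seats with a parameter $1\le r\le k$. In each of its SPEs, all but at most $\lceil k/r\rceil-1$ winners have popularity at least $\mu-16r-10$ (Theorem~\ref{thm:many}). The choice $r=k$ gives a guarantee for every winner. A constant $r$ gives a guarantee for the average winner which does not depend on $k$ (Corollary~\ref{cor:avg}). In Section~\ref{sec:disc} we show that truth bias cannot be dispensed with, and list open problems.

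\section{Electing a single agent}\label{sec:one}

Let $k=1$. The \emph{declared candidacy} procedure has two rounds.
\begin{enumerate}
\item Agents $1,\dots,n$ announce in turn whether they run or pass. An agent who runs becomes a candidate and abstains; that is, his ballot is empty. If all the others have passed, agent $n$ must run.
\item The agents who passed cast approval ballots in turn. A ballot may name any set of other agents. The candidate with the most votes wins, and ties go to the candidate who declared first.
\end{enumerate}

Fix a network and an SPE. The second round holds no surprises, and in the first round an agent does not give up his ballot without a reason.

\begin{obs}\label{obs:basic}
\begin{enumerate}[label=(\alph*)]
\item After every history, every voter in the second round is truthful.
\item Suppose that the path of some subgame elects $w$, and that $x\ne w$ runs on this path. Then $x$ confirms $w$, or confirms nobody.
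\end{enumerate}
\end{obs}

\begin{proof}
(a) By backward induction, the voters after $x$ are truthful whatever $x$ does. Suppose that some ballot of $x$ elects a candidate $y$ whom he confirms. Replacing it by the truthful ballot does not lower the total of $y$, and does not raise the total of any candidate whom $x$ does not confirm. So the truthful ballot also elects a confirmed candidate. Since $x$ cannot win and every other ballot is costly, the truthful ballot is his unique best choice.

(b) An agent who is forced to run is the only candidate and wins, so $x$ was free to pass. If he confirms somebody but not $w$, his utility is negative. Passing and voting truthfully would give him at least $0$.
\end{proof}

For $C\subseteq A$, let
\[
\rho_C(a)=\#\{x\notin C:(x,a)\in E\}.
\]
When $C$ is the set of agents who have run so far, we call $\rho_C(a)$ the \emph{potential} of $a$, adapting a term of~\cite{BDT}. The next proposition says that a declared candidate sets a floor for the winner. It is the only step of the proof that uses the direction of the tie rule.

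\begin{prop}\label{prp:floor}
Consider a subgame which starts after some or all of the declarations, and before the second round. Let $C$ be the set of agents who have run so far, and let $w$ be elected on its path. Then $\rho_C(w)\ge\rho_C(c)$ for every $c\in C$.
\end{prop}

\begin{proof}
Let $D$ be the set of agents who run on the path of the subgame, and let $F=C\cup D$. By Observation~\ref{obs:basic}(a), each candidate $a$ receives $\rho_F(a)$ votes. The difference $\rho_C(a)-\rho_F(a)$ is the number of members of $D$ who confirm $a$. By Observation~\ref{obs:basic}(b), every member of $D\setminus\{w\}$ who confirms $c$ also confirms $w$. Hence
\[
\rho_C(w)-\rho_C(c)\ \ge\ \rho_F(w)-\rho_F(c)-\mathbf 1_{w\in D}.
\]
If $w\notin D$, the right-hand side is nonnegative because $w$ wins. If $w\in D$, then $w$ declared after $c$ and needs strictly more votes than $c$ in order to win, so it is nonnegative again.
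\end{proof}

\begin{thm}\label{thm:one}
On every network, every SPE of declared candidacy elects an agent of popularity at least $\Delta-1$.
\end{thm}

\begin{proof}
Let $w$ be the winner. For $1\le i\le n+1$, let $C_i$ be the set of agents among $1,\dots,i-1$ who run on the path. The agents who can still win before the $i$-th declaration are $L_i=C_i\cup\{i,\dots,n\}$. Put
\[
g_i=\max_{a\in L_i}\rho_{C_i}(a)-\rho_{C_i}(w).
\]
Then $g_1=\Delta-d(w)$, and $g_{n+1}=0$ by Observation~\ref{obs:basic}(a). It is enough to show that $g_{i+1}\ge g_i$ for $i\ne w$, and that $g_{w+1}\ge g_w-1$.

Suppose that $i$ runs. Then $L_{i+1}=L_i$, no potential rises, and every potential falls by at most one. This settles the case $i=w$. If $i\neq w$, there are two possibilities by Observation~\ref{obs:basic}(b). Either $i$ confirms nobody and no potential changes, or the potential of $w$ falls by exactly one. In both cases $g_{i+1}\ge g_i$.

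Suppose that $i$ passes. No potential changes, so $g_{i+1}=g_i$ unless $i$ is the only maximizer of $\rho_{C_i}$ in $L_i$. Assume that he is, and let $u\in L_i$ be the agent who would be elected if $i$ ran. By Proposition~\ref{prp:floor},
\[
\rho_{C_i}(u)\ \ge\ \rho_{C_i\cup\{i\}}(u)\ \ge\ \rho_{C_i\cup\{i\}}(i)\ =\ \rho_{C_i}(i).
\]
Thus $u=i$. Agent $i$ would win by running, so he does not pass.
\end{proof}

Example~\ref{exm:first} attains the bound. Moreover, no family of open procedures can replace $\Delta-1$ by $\Delta$ for all $n$. When $n=2$, backward induction shows that one of the agents has a strategy which guarantees his election. He therefore wins on every network, including the one whose only edge leads from him to the other agent.

A tie rule is worth a single vote, so one might expect that reversing it would only change the constant. In fact it destroys even the multiplicative guarantee.

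\begin{exm}\label{exm:ties}
Let ties go to the candidate who declared last. Observation~\ref{obs:basic} still holds. The first agents to declare are $u_1,\dots,u_h$, where $u_1$ confirms nobody and $u_{i+1}$ confirms only $u_i$. They are followed by \emph{fans}. Each fan confirms a single $u_i$ and is confirmed by nobody. The numbers of fans are chosen so that $d(u_i)=h+2-i$; in particular each $u_i$ has at least two.

If some $u_i$ runs, then no fan wins. Indeed, if a fan won, no other fan would run, and $u_i$ would have at least one vote against none. So the winner is some $u_j$, and the only fans who may run are his own. Consequently he would also win if all the fans voted, and we may find the winner by counting all their votes.

Suppose that $u_i$, $i<h$, is the first to run, and that $u_{i+1}$ runs too. Then $u_i$ has $h+1-i$ votes, more than any of $u_{i+2},\dots,u_h$ can get. If $u_i$ won, then $u_{i+2}$ (if there is one) would not run. This would give $u_{i+1}$ the same number of votes, and the tie would be his. Hence $u_{i+1}$ wins by running. It follows that $u_i$ gains nothing by being the first to run. There is therefore an SPE in which $u_1,\dots,u_{h-1}$ pass and $u_h$ wins. His popularity is $2$, while $\Delta=h+1$.
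\end{exm}

\section{Generalizing to $k$ seats}\label{sec:many}

The proof of Theorem~\ref{thm:one} rests on the fact that a loser who gives up a nonempty ballot takes a vote away from the winner. With several seats this fails, since he may confirm one winner and not another. Filling the seats by repeated elections raises a similar difficulty: the result for one seat changes the field for the next.

We therefore let the agents divide themselves among the seats before any vote is taken, which makes the $k$ contests independent. The main problem is then to prevent the popular agents from crowding into a few contests and leaving another one to an unpopular friend.

Fix $1\le r\le k$, and divide the seats into groups $0,\dots,r-1$, each of size at most $\lceil k/r\rceil$. The \emph{queue procedure} has three stages. Only the answers in the third stage are reports.

\begin{description}
\item[Stage 1: stakes.] Agents $1,\dots,n$ announce in turn a \emph{stake} $b(x)\in\{0,\dots,n\}$.

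\item[Stage 2: queues.] Each seat has a queue, initially empty. A clock runs down through the times $t=n,n-1,\dots,0$. At time $t$ two things happen, in this order.
\begin{enumerate}[label=(\roman*)]
\item If $4$ divides $t$, the queues of group $(t/4)\bmod r$ are \emph{reviewed}, one after another. A review goes from front to back through the agents who were in the queue when time $t$ began. Each of them is \emph{called}, unless he has already been called three times during this stage. A called agent either stays in his place or moves to the back of another queue. If he is alone in his queue, he must stay.
\item The agents whose stake is $t$, in increasing order of their numbers, each join the back of a queue of their choice. If some queue is empty, an empty queue must be chosen.
\end{enumerate}
The \emph{ceiling} $c(x)$ of an agent is the time at which he last entered a queue, by joining or by moving.

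\item[Stage 3: roll calls.] The seats are filled one after another. For a given seat, go through the \emph{levels} $\ell=n,n-1,\dots,-n-1$. At each level go from front to back through the members $x$ of its queue who have $c(x)\ge\ell$, and hold a roll call on $x$: all the agents other than $x$ say in turn whether they confirm him. If at least $b(x)+\ell$ say yes, the roll call \emph{succeeds}, $x$ takes the seat, and we proceed to the next seat.
\end{description}

A nonempty queue never becomes empty, and empty queues are filled first, so all queues are nonempty at the end of Stage~2. The quotas at level $-n-1$ are negative. Thus every play elects $k$ distinct agents. A play has $O(n^2)$ roll calls.

Each rule has a specific purpose. Ceilings protect an agent from more popular rivals who enter his queue later. Reviews give an agent who is stuck behind a rival a chance to take a poorly contested seat. Limiting the number of calls keeps a well contested queue from being drained little by little. Finally, a higher stake buys an earlier entry at the price of a higher quota. This ensures that a suitable loser still has calls left when they are needed.

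\begin{thm}\label{thm:many}
Let $1\le r\le k<n$. On every network and in every SPE of the queue procedure, all but at most $\lceil k/r\rceil-1$ of the winners have popularity at least $\mu-16r-10$. In particular, when $r=k$, every winner $w$ and every loser $a$ satisfy
\[
d(w)\ \ge\ d(a)-16k-10 .
\]
\end{thm}

Fix a network and an SPE. For an agent who stands in a queue, define his \emph{strength} and his \emph{sure strength} by
\[
s(x)=\min\{c(x),\,d(x)-b(x)\},\qquad s^-(x)=\min\{c(x),\,d(x)-b(x)-1\}.
\]
These do not change while he stays in his place, and $s(x)-1\le s^-(x)\le s(x)$. Since $b(x)\ge c(x)\ge s(x)$, we always have
\begin{equation}\label{eq:pop}
d(x)\ \ge\ b(x)+s(x)\ \ge\ 2s(x).
\end{equation}
Note also that ceilings are nonincreasing from the front of a queue to its back. We begin by solving Stage~3.

\begin{prop}\label{prp:roll}
Consider any history of Stages 1 and 2, and let $w$ take a given seat on the path of the resulting subgame. Then $s(w)\ge s^-(x)$ for every $x$ in the queue of that seat, and the inequality is strict if $x$ stands ahead of $w$.
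\end{prop}

\begin{proof}
Call the agent who would take the seat if a given roll call failed its \emph{substitute}. He may be the subject of the roll call himself. We show by backward induction that at every node of Stage~3 the mover has a unique best answer, given by the following rule:
\begin{quote}
Answer truthfully, unless you are the substitute and your answer decides the roll call. In that case say no.
\end{quote}

Consider a mover $y$ in a roll call on $x$ with quota $h$, and assume that the rule is followed at all later nodes. The play for the later seats, including its costs, then does not depend on $y$'s answer. Utilities are additive, so $y$ considers only the present seat. If the roll call cannot fail, the truthful answer is clearly his unique best one. Otherwise it has a substitute $z$, who does not depend on the particular answers given in it.

Under the rule, an agent lies in the contest for a seat only if he then takes that seat. So if $y\ne z$, he has no further costs in this contest, whatever he answers. The roll call succeeds exactly when the number of yes answers up to and including his own, plus the number of later voters other than $z$ who confirm $x$, is at least $h$. Changing his answer from no to yes can therefore only replace $z$ by $x$. If $y$ confirms $x$ then $\mathcal U_y(x)\ge\mathcal U_y(z)$, and otherwise $\mathcal U_y(x)\le\mathcal U_y(z)$. In both cases the truthful answer gives a weakly better outcome at a strictly lower cost.

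If $y=z$ and his answer does not decide the roll call, the truthful answer is again strictly best. If it does decide, saying no gets him elected and saying yes does not. This completes the induction.

Consequently, a roll call on $x$ with quota $h$, played by the rule, succeeds if $d(x)\ge h+1$ and fails if $d(x)<h$. Hence $w$ succeeds at some level $\ell\le s(w)$. For any $x$ in the queue, the roll call on $x$ at level $s^-(x)\ge -n-1$ would succeed if it were reached. So the successful roll call on $w$ comes no later than that one. This means that $\ell\ge s^-(x)$, with strict inequality if $x$ is ahead of $w$.
\end{proof}

Our analysis of the first two stages uses only the fact that an agent who can secure a seat gets one. At a moment of Stage~2 at which the clock shows $t$, call an agent $x$ in a queue \emph{safe} if
\begin{itemize}[nosep]
\item $s^-(x)\ge t$,
\item every agent ahead of him has strength less than $s^-(x)$, and
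\item every agent behind him has strength at most $s^-(x)$.
\end{itemize}

\begin{obs}\label{obs:safe}
\begin{enumerate}[label=(\alph*)]
\item An agent who is safe after some history is elected, to some seat, on the path of the subgame that follows.
\item Suppose that on the path a loser $q$ is called at a time $t\le d(q)-b(q)-1$. Then at that moment every queue other than his own contains an agent of strength at least $t$.
\end{enumerate}
\end{obs}

\begin{proof}
(a) Suppose that $x$ stays in his place for the rest of Stage~2 and follows the SPE in Stage~3. Anybody who enters his queue stands behind him and has strength at most $t\le s^-(x)$. So the last two conditions still hold at the end of Stage~2, and by Proposition~\ref{prp:roll} no other member of the queue takes the seat. Since this strategy gets $x$ elected, so does his equilibrium strategy.

(b) We have $c(q)\ge t$, and hence $s^-(q)\ge t$. If $q$ were alone in his queue he would be safe, so he is allowed to move. After moving to a queue with no agent of strength at least $t$, he would have $s^-(q)=t$ and be safe. By (a) this would be a profitable deviation.
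\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We may assume that $\mu>16r+10$, since otherwise there is nothing to prove. Let $\theta=\lfloor(\mu-1)/2\rfloor$, so that
\[
2\theta+1\le\mu\le2\theta+2\qquad\text{and}\qquad\theta\ge 8r+5 .
\]
We first find a loser whose stake is close to $\theta$. We use him to show that at some time enough queues contain a strong agent. We then show that each of these queues supplies a popular winner.

\medskip\noindent\emph{Step 1: a loser with a suitable stake.}
Let $m$ be the highest-numbered loser with $d(m)\ge2\theta+1$. With $b$ denoting the stakes on the path, let
\[
Q=\{x<m:\ b(x)\ge\theta\ \text{ and }\ d(x)-b(x)\ge\theta\}\ \cup\ \{x>m:\ d(x)\ge2\theta+1\}.
\]

We claim that $|Q|\ge k$. Suppose that $m$ announces the stake $\theta$, and consider the moment at which he is to join a queue. Let $x$ be an agent who is then in a queue and has strength at least $\theta$. If $x<m$, his stake is the same as on the path, so $x\in Q$. If $x>m$, his stake may have changed, but it is at least $\theta+1$ because he joined before $m$. By~\eqref{eq:pop} we get $d(x)\ge2\theta+1$, so again $x\in Q$.

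Thus, if $|Q|<k$, some queue contains no agent of strength at least $\theta$. Agent $m$ is allowed to join such a queue, as every empty queue is one. He then has $s^-(m)=\theta$ and is safe. This contradicts his being a loser, and the claim follows.

Every member of $Q$ has popularity at least $2\theta\ge\mu-2$. If they are all winners, then $Q$ is the whole committee and we are done. Otherwise let $q\in Q$ be a loser. By the choice of $m$ we have $q<m$. Together with $d(q)\le\mu\le 2\theta+2$, this gives
\begin{equation}\label{eq:q}
d(q)-b(q)\ge\theta\qquad\text{and}\qquad\theta\le b(q)\le\theta+2 .
\end{equation}
From now on we follow the path.

\medskip\noindent\emph{Step 2: a time at which the queues are strong.}
Agent $q$ joins a queue at time $b(q)$, after any reviews held at that time. At most one of the times $\theta+1$ and $\theta$ is divisible by $4$, so he has been called at most once when time $\theta-1$ begins. Every queue is reviewed once in any $4r$ consecutive times. Hence his next two calls do take place, at times $t_1>t_2$ with
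\[
t_1\le\theta-1,\qquad t_1\ge\theta-4r,\qquad t_2\ge t_1-4r .
\]
Let $T=t_1$ if he stays at time $t_1$, and let $T=t_2$ if he moves. Then $\theta-1\geq T\ge\theta-8r\ge5$.

Let $J$ consist of the queue in which $q$ stands when he is called at time $T$, together with all the queues which are not reviewed at time $T$. Then
\[
|J|\ \ge\ k-\lceil k/r\rceil+1 .
\]
We claim that at the end of time $T$ every queue in $J$ contains an agent of strength at least $T$.

For the queues which are not reviewed, this follows from~\eqref{eq:q} and Observation~\ref{obs:safe}(b), since nobody leaves them at time $T$. Consider the queue of $q$. If $T=t_1$, then $q$ himself stays in it, and $s(q)\ge T$. If $T=t_2$, then when $q$ is called we have $s^-(q)=c(q)=t_1>T$. Everybody behind him has a ceiling, and hence a strength, of at most $t_1$. As $q$ is a loser, he is not safe, so some agent ahead of him has strength at least $t_1$. The review has already passed this agent, so he remains in the queue until the end of time $T$.

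\medskip\noindent\emph{Step 3: each strong queue supplies a winner.}
For $j\in J$, let $S_j$ be the set of agents who, at the beginning of time $T-4$, stand in queue $j$ and have strength at least $T-4$. These sets are disjoint. By~\eqref{eq:pop}, each of their members has popularity at least
\[
2(T-4)\ \ge\ 2\theta-16r-8\ \ge\ \mu-16r-10 .
\]
It remains to prove that every $S_j$ contains a winner, who may take any seat. Suppose that $S_j$ contains none. By Observation~\ref{obs:safe}(a), no member of $S_j$ is ever safe.

From the beginning of time $T-4$ on, call a member of queue $j$ a \emph{veteran} if his strength is at least $T-3$. Anybody who enters the queue in this period has strength at most $T-4$. So a veteran has been in his place since the period began, and belongs to $S_j$. No reviews are held at times $T-1$, $T-2$ and $T-3$. By Step~2, the period therefore starts with a veteran of strength at least $T$.

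Let $v\ge T-2$, and suppose that before one of its reviews in this period, queue $j$ contains an agent of strength at least $v$. We claim that after the review it contains an agent of strength at least $v-1$. Assume not, and let $x$ be the rearmost agent of strength at least $v$ before the review. He is a veteran, and he leaves during the review. At the moment when he is called:
\begin{itemize}[nosep]
\item $s^-(x)\ge v-1\ge T-3$, which exceeds the time on the clock;
\item the agents still ahead of him remain to the end of the review, so by assumption their strengths are at most $v-2<s^-(x)$;
\item the agents behind him have strengths at most $v-1\le s^-(x)$.
\end{itemize}
So $x$ is safe, a contradiction.

Apply this claim with $v=T,T-1,T-2$ to the first three reviews of queue $j$ in the period, or to all of them if there are fewer. A veteran remains after them. A veteran who has stayed through three reviews has used all his calls and cannot move again. Hence at the end of Stage~2 queue $j$ contains a veteran $x$, and $s^-(x)\ge T-4$.

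Let $w$ take seat $j$, and apply Proposition~\ref{prp:roll}. If $w=x$, then $w\in S_j$. If $w$ is behind $x$, then $s(w)>s^-(x)\ge T-4$, so $w$ is a veteran and $w\in S_j$. If $w$ is ahead of $x$, then he has been in his place longer than $x$, and $s(w)\ge T-4$, so once more $w\in S_j$. This contradicts the assumption that $S_j$ contains no winner.
\end{proof}

The bound $16k+10$ says little when there are many seats. For the objective of~\cite{AFPT}, the total popularity of the committee, the dependence on $k$ can be removed. Let $\bar d$ be the average popularity of the winners, and let $\bar d^{\,*}$ be the average popularity of the $k$ most popular agents.

\begin{cor}\label{cor:avg}
Let $R$ be a positive integer. On every network, every SPE of the queue procedure with $r=\min\{R,k\}$ satisfies
\[
\bar d\ \ge\ \Bigl(1-\frac1R\Bigr)\bar d^{\,*}-16R-10 .
\]
In particular, for $0<\epsilon\le1$ and $R=\lceil2/\epsilon\rceil$, we have $\bar d\ge(1-\epsilon)\bar d^{\,*}$ whenever $\bar d^{\,*}\ge116/\epsilon^2$.
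\end{cor}

\begin{proof}
Let $e=\lceil k/r\rceil-1$. Then $e\le k/R$; this includes the case $R>k$, where $e=0$. Let $d_1\ge\dots\ge d_k$ be the popularities of the winners, and let $d_1^*\ge\dots\ge d_k^*$ be the $k$ highest popularities.

Fix $i\le k-e$. If $d_i^*>\mu$, then the $i$ most popular agents are all winners, and $d_i=d_i^*$. Otherwise Theorem~\ref{thm:many} gives $d_i\ge\mu-16R-10\ge d_i^*-16R-10$. Summing over $i\le k-e$,
\[
k\bar d\ \ge\ \sum_{i\le k-e}d_i^*-k(16R+10)\ \ge\ (k-e)\,\bar d^{\,*}-k(16R+10),
\]
which is the first claim. For the second, $1/R\le\epsilon/2$ and $16R+10\le58/\epsilon\le\epsilon\bar d^{\,*}/2$.
\end{proof}

\section{Discussion and open problems}\label{sec:disc}

\noindent\textbf{The role of truth bias}\medskip

Our results hold for arbitrarily small positive costs of misreporting. If these costs are zero, no open procedure has a comparable guarantee.

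\begin{prop}\label{prp:bias}
Suppose that $\alpha=\beta=0$. For every open procedure with $k$ seats there are a network and an SPE in which all the winners have popularity $0$, while $\mu\ge\lfloor n/(k+1)\rfloor-1$.
\end{prop}

\begin{proof}
Split the agents into $k+1$ sets of size at least $\lfloor n/(k+1)\rfloor$. In each set choose a leader, and let the other members confirm only him. Leaders confirm nobody. Take an SPE, and delete all the edges which enter winners. An agent whose edge was deleted now cares only about his own election. Any deviation which is profitable for him now, in any subgame, was thus profitable before. So the same strategies form an SPE on the new network. Its winners have popularity $0$, and some leader is a loser.
\end{proof}

\noindent\textbf{One round vs.\ two}\medskip

In declared candidacy an agent may move twice, once to declare and once to vote. This matters, because the second round is truthful only when the set of candidates has already been fixed. In the setting of~\cite{BDT} every agent moves once, and the negative results there concern particular counting rules.

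\begin{qst}
Suppose that every agent casts one open approval ballot, in a fixed order, and does nothing else. Is there a deterministic rule for choosing the winner from the ballots under which $\Delta-d(w)$ is bounded by a constant, over all networks and all SPEs?
\end{qst}

\noindent\textbf{Large committees}\medskip

The loss in Theorem~\ref{thm:many} grows with $r$ because the groups are reviewed at different times. This is what keeps the rivals of agent $q$ in their queues until the end of time $T$. We did not optimize the constants, and we have no lower bound that grows with $k$.

\begin{qst}
Is there a constant $c$ such that, for all $n$ and $k$, some open procedure guarantees that in every SPE every winner has popularity at least $\mu-c$?
\end{qst}

Finally, the queue procedure shows what can be achieved for committees, but it is much longer than declared candidacy.

\begin{qst}
Can a loss which depends only on $k$ be guaranteed by a procedure in which each agent casts a single approval ballot, after the declarations?
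\end{qst}

\begin{thebibliography}{99}

\bibitem{AFPT} N.~Alon, F.~Fischer, A.~D.~Procaccia and M.~Tennenholtz (2011): \emph{Sum of us: strategyproof selection from the selectors}. Proceedings of TARK XIII, pp.~101--110.

\bibitem{Am} P.~Amor\'os (2011): \emph{A natural mechanism to choose the deserving winner when the jury is made up of all contestants}. Economics Letters 110(3), pp.~241--244.

\bibitem{BDT} Y.~Babichenko, O.~Dean and M.~Tennenholtz (2019): \emph{Sequential voting with confirmation network}. Proceedings of TARK XVII. arXiv:1807.03978.

\bibitem{BDD} F.~Bloch, B.~Dutta and M.~Dziubi\'nski (2025): \emph{Peer selection with friends and enemies}. arXiv:2511.11157.

\bibitem{BNV} N.~Bousquet, S.~Norin and A.~Vetta (2014): \emph{A near-optimal mechanism for impartial selection}. Proceedings of WINE 2014. arXiv:1407.8535.

\bibitem{BF} S.~J.~Brams and P.~C.~Fishburn (1978): \emph{Approval voting}. American Political Science Review 72(3), pp.~831--847.

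\bibitem{BC} M.~Brill and V.~Conitzer (2015): \emph{Strategic voting and strategic candidacy}. Proceedings of AAAI 2015.

\bibitem{CFHK} J.~Cembrano, F.~Fischer, D.~Hannon and M.~Klimm (2022): \emph{Impartial selection with additive guarantees via iterated deletion}. Proceedings of EC 2022. arXiv:2205.08979.

\bibitem{DJL} B.~Dutta, M.~O.~Jackson and M.~Le~Breton (2001): \emph{Strategic candidacy and voting procedures}. Econometrica 69(4), pp.~1013--1037.

\bibitem{DS} B.~Dutta and A.~Sen (2012): \emph{Nash implementation with partially honest individuals}. Games and Economic Behavior 74(1), pp.~154--169.

\bibitem{Fa} R.~Farquharson (1969): \emph{Theory of Voting}. Blackwell.

\bibitem{FK} F.~Fischer and M.~Klimm (2015): \emph{Optimal impartial selection}. SIAM Journal on Computing 44(5), pp.~1263--1285.

\bibitem{HM} R.~Holzman and H.~Moulin (2013): \emph{Impartial nominations for a prize}. Econometrica 81(1), pp.~173--196.

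\bibitem{MR} J.~Moore and R.~Repullo (1988): \emph{Subgame perfect implementation}. Econometrica 56(5), pp.~1191--1220.

\end{thebibliography}
\end{document}
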